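# Is Anything Lost in Neural Collapse? On the Fine-Grained Structure of Optimal Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Steinhardt and Hu (2023) found that residual networks trained on coarse labels undergo Neural Collapse, yet the tiny variation left inside each class still reveals its subclasses. We determine what this variation contains at every global minimizer of a deep, wide residual ReLU network with weight decay, on any dataset of pairwise non-collinear inputs.

The main result is a two-term law. Up to a constant independent of the depth $L$, the distance between two representations equals their first-layer distance plus an exponentially amplified distance between their outputs. Under square loss on scalar labels, the law covers all training inputs. It shows that classes collapse by moving apart, without shrinking. The within-class to between-class variance ratio is then $\Theta(\log^2L/L^2)$ whenever two classes are not linearly separable. Under multiclass cross-entropy, the law covers every class but at most one, and in that class distances shrink by at most a logarithmic factor. We also give conditions under which subclasses survive or are removed exactly.

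## 1 Introduction

Neural Collapse (Papyan et al., 2020) is the tendency of a well-trained classifier to map each class to a single point in its last layer. Taken literally, it says that this layer remembers the labels and nothing else.

Yang et al. (2023) showed that the literal reading is wrong. They merged pairs of CIFAR-10 classes, trained until collapse, and recovered the ten original classes by clustering the remaining variation. The effect appeared for ResNet and DenseNet but not for VGG, and it was weaker for semantically similar subclasses. Their theorem treats the early training of a one-hidden-layer network, in a regime without collapse. It leaves open whether the fine-grained structure is a leftover that complete optimization would remove. This raises the following question:

<p align="center"><i>When a network is both <b>optimal</b> and <b>collapsed</b>, what does the remaining variation contain?</i></p>

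**Approach and findings.** We study global minimizers of end-to-end training with weight decay for the network $h_l=h_{l-1}+\sigma(W_lh_{l-1})$ with output $f$. The inputs need no cluster structure, and the weight decay may stay fixed as the depth grows.

First, inputs and labels contribute separate terms to the geometry of every layer (Theorem 4.1):
$$\|h_l(x)-h_l(x')\|\ \asymp\ \underbrace{\|h_0(x)-h_0(x')\|}_{\text{input structure}}\ +\ \underbrace{(\text{gain at layer }l)\cdot\|f(x)-f(x')\|}_{\text{label structure}} .$$
The gain grows geometrically with $l$, while the first term does not change.

Second, this law produces Neural Collapse and gives its exact order (Theorem 4.2). Within-class variance stays constant across the layers, up to a bounded factor. Collapse comes entirely from the growth of the between-class variance.

Third, the first layer decides which subclasses survive (Theorem 5.1). It removes directions that are irrelevant to the label. It cannot merge two subclasses when another class lies between them.

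Invertibility of small residual blocks does not explain these findings. It would allow distances to shrink or grow by a factor of order $L/\log L$, and it gives no collapse. Our proof shows that the blocks of a minimizer deviate from pure rank-one amplification by a *summable* amount.

**Takeaway.** In this model, fine-grained structure is a property of the optimum, so better optimization cannot remove it.

## 2 Related Work

Most explanations of Neural Collapse treat the features as free variables (Mixon et al., 2022; Fang et al., 2021). End-to-end results cover networks with linear heads (Jacot et al., 2025) and shallow networks on orthogonally separable data (Min et al., 2025). Tirer et al. (2023) analyze the deviation from collapse when free features are tied by a penalty to given ones.

The closest theorem is due to Súkeník et al. (2025). They prove that global minimizers of ResNets and transformers with LayerNorm approach collapse as the depth grows. They bound the distance to collapse from above. In a model without normalization, we obtain matching upper and lower bounds and describe the remaining variation pair by pair.

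Boix-Adsera (2025) bounds the leading-order norm of residual networks with the same blocks in terms of nonlinear ranks. Our comparison network, which computes a scalar and then amplifies it, follows his construction. Small invertible blocks appear in Hardt & Ma (2017) and Behrmann et al. (2019). Our first estimate adapts the norm-budget arguments of Timor et al. (2023) and Jacot (2023). That estimate alone leaves a distortion of $\exp(O(\sqrt{\log L}))$. We remove it by replacing the tail of the network, an idea in the spirit of turnpike arguments in optimal control (Geshkovski & Zuazua, 2022).

He & Su (2023) observed that the variance ratio decays geometrically across layers. This has been analyzed for deep linear networks (P. Wang et al., 2023; Gawade et al., 2026). S. Wang et al. (2024) derive monotone decay for ResNets from a geodesic assumption. Theorem 4.2 gives geometric decay, up to constants, for nonlinear minimizers.

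Nguyen & Kornblith (2023) study subclass clustering empirically. Zhao et al. (2026) study semantic geometry that appears transiently during training.

## 3 Preliminaries and Setup

### 3.1 Preliminaries of Neural Collapse

Let $\mu_c(l)$ be the mean representation of class $c$ at layer $l$. Let $\Sigma_W(l)$ be the average within-class covariance, and let $\Sigma_B(l)$ be the covariance of the class means. We measure variability collapse by
$$\mathsf{NC}_1(l)=\operatorname{tr}\Sigma_W(l)\,/\operatorname{tr}\Sigma_B(l).$$

For subclasses $a$ and $a'$, let $\Delta_{a,a'}$ be the mean squared last-layer distance between a sample of $a$ and a sample of $a'$. The Mean Squared Distance Ratio (MSDR) of Yang et al. (2023) is the average of $\Delta_{a,a'}$ over distinct subclasses of one class, divided by the average of $\Delta_{a,a}$. A value near $1$ means that distances show no subclass structure.

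### 3.2 Model Setup

**Data.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ have norm at most $1$, and no two are collinear. The latter holds for distinct inputs with an appended constant coordinate. The labels $y_i$ lie in $\{1,\dots,C\}$, where $C\ge2$ and every class occurs.

Let $\sigma$ be the ReLU. Our bounds use two constants of the dataset.

- $B$ is such that some two-layer network satisfies $w^\top\sigma(Vx_i)=y_i$ for all $i$, with $\|w\|\|V\|_F\le B$. Necessarily $B\ge C$.
- $A\ge1$ is such that a fixed matrix $V_*$ with $\|V_*\|_F=1$ has the following property. For any vectors $z_i$ of norm at most $1$, some $Z$ with $\|Z\|_F\le A$ satisfies $Z\sigma(V_*x_i)=z_i$ for all $i$.

Both constants exist. The functions $v\mapsto\sigma(v^\top x_i)$ have distinct kink hyperplanes, so they are linearly independent. Hence some $V_*$ makes the vectors $\sigma(V_*x_i)$ linearly independent.

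**Neural network.** The network has any width $m\ge(L+1)n^2$ and is given by
$$h_0(x)=\sigma(W_0x),\qquad h_l=h_{l-1}+\sigma(W_lh_{l-1})\quad(1\le l\le L),\qquad f(x)=Uh_L(x).$$
Its squared norm is $R=\|U\|_F^2+\sum_{l=0}^L\|W_l\|_F^2$.

**Loss functions.** We consider two objectives.

- **(SQ)** The output is scalar, and the objective is $\frac1n\sum_i(f(x_i)-y_i)^2+\lambda R$ with $\lambda\ge0$. The case $\lambda=0$ means minimizing $R$ subject to $f(x_i)=y_i$ for all $i$. For $C=2$, this is binary classification with targets $\pm\frac12$ and a frozen output bias.
- **(CE)** There are $C$ outputs. The objective is the mean cross-entropy of the logits $f(x_i)+b$ plus $\lambda R$, where $\lambda>0$ and the trained bias $b$ is not penalized.

The *output scale* $M$ is $\frac12$ under (SQ). Under (CE), it is half the smallest training margin, where a margin is the correct logit minus another logit. An input $x$ is **amplified** if $\|x\|\le1$ and $\|f(x)\|\ge M$. It need not be a training input.

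**Notation.** Set
$$\rho=\|W_0\|_F,\qquad \omega^2=\frac1L\sum_{l=1}^L\|W_l\|_F^2 .$$
We write $u\asymp_Kv$ for $v/K\le u\le Kv$. Except in Corollary 5.2 and its proof, $O$, $\Theta$ and $o$ refer to $L\to\infty$ with the dataset and $\lambda$ fixed. They are uniform over widths and minimizers.

## 4 The Fine-Grained Representation Structure at the Optimum

### 4.1 Representation Distance

**Theorem 4.1.** *Fix the dataset and $\lambda$. Let*
$$K=\exp\!\big(c_0(\log B+\sqrt{\log A\,\log B}\,)\big),$$
*where $c_0$ is an absolute constant. For all sufficiently large $L$, every global minimizer of (SQ) or (CE) has the following properties.*

1. *(Two-term law.) For every layer $l$, every amplified $x$ and every $x'\in\mathbb R^d$,*
$$\|h_l(x)-h_l(x')\|\ \asymp_K\ \|h_0(x)-h_0(x')\|+\frac{\rho\,e^{l\omega}}{M}\,\|f(x)-f(x')\| .$$
2. *(Amplification along one ray.) For the same $l$, $x$ and $x'$,*
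$$\|h_l(x)\|\asymp_K\rho e^{l\omega},\qquad \operatorname{dist}\big(h_l(x'),\mathbb Rh_l(x)\big)\asymp_K\operatorname{dist}\big(h_0(x'),\mathbb Rh_0(x)\big).$$
*Moreover, $M\ge\frac12$, $\ \rho^2\asymp_K\log L/L$, and $e^{L\omega}\asymp_KML/\log L$.*
3. *(Coverage.) Under (SQ), every training input is amplified. Under (CE), so is every training input outside at most one class.*
4. *(All pairs.) There is $c>0$, depending only on the dataset, such that for all $x,x'\in\mathbb R^d$,*
$$\|h_L(x)-h_L(x')\|\ge\frac{c}{\log L}\,\|h_0(x)-h_0(x')\| .$$

*Under (CE), one may replace $A$ by $1$ in the formula for $K$.*

Take (SQ) with $\lambda=0$, and two training inputs with the same label. The second term vanishes, so each class in the last layer is a $K$-bi-Lipschitz copy of that class in the first layer. Meanwhile, different classes have moved apart by a factor of order $L/\log L$.

The proof is in Appendix A. A norm comparison first shows that most of the weight is spent amplifying one direction. Once that direction has grown by $e^s$, the other directions have an exponentially small effect on the output. We replace all later blocks by pure amplifiers and repair this small effect at the start of the network. Optimality then forces the replaced blocks to have been exponentially close to pure amplifiers.

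### 4.2 Neural Collapse and Its Rate

**Theorem 4.2.** *For every fixed $\lambda\ge0$, global minimizers of (SQ) satisfy the following.*

1. $\max_i|f(x_i)-y_i|=O(\log L/L)$.
2. *$\mathsf{NC}_1(L)=O(\log^2L/L^2)$. For $c>c'$, the angle between $U^\top$ and $\mu_c(L)-\mu_{c'}(L)$ tends to $0$.*
3. *Suppose the convex hulls of two classes intersect. Then $\operatorname{tr}\Sigma_W(l)=\Theta(\rho^2)$ uniformly over all layers. Also, $\mathsf{NC}_1(l)=\Theta(e^{-2l\omega})$ uniformly over all layers after the first $O(L/\log L)$. In particular,*
$$\mathsf{NC}_1(L)=\Theta(\log^2L/L^2).$$

For two balanced classes, the simplex condition is automatic. Part 2 then gives the full collapsed geometry on the training set.

### 4.3 Comparison with Plain Networks

Without skip connections, the remaining variation is far smaller. This is a simple consequence of the low-rank bias studied by Timor et al. (2023) and Jacot (2023), recorded here for comparison.

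**Proposition 4.3.** *Replace the blocks by $h_l=\sigma(W_lh_{l-1})$. Every minimizer of (SQ) with $\lambda=0$ satisfies, whenever $y_i=y_j$,*
$$\|h_L(x_i)-h_L(x_j)\|\le2B\,(2\log B/L)^{L/2}\,\|h_L(x_i)\| .$$

On data that are not linearly separable, skip connections therefore change the relative size of this variation from superexponentially small to $\Theta(\log L/L)$. This agrees with the contrast between ResNet and VGG reported by Yang et al. (2023).

## 5 Which Subclasses Survive?

Theorem 4.1 reduces this question to the first layer. The next result gives one condition for each outcome.

**Theorem 5.1.** *Consider any minimizer of (SQ) with $\lambda=0$ and $L$ sufficiently large.*

1. *(Irrelevant differences are removed.) Let $P$ be an orthogonal projection such that each $Px_i$ is a training input with label $y_i$. Then $h_l(x)=h_l(Px)$ for all $x$ and $l$.*
2. *(Separated subclasses survive.) Suppose the classes are divided into subclasses with centers $m_a$. Suppose that within each subclass, the second-moment matrix of $x_i-m_a$ has operator norm at most $\varepsilon^2$, where $\varepsilon\le1/(10K)$. Then every subclass satisfies*
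$$\Delta_{a,a}\le4K^2\varepsilon^2\rho^2 .$$
*If $a$ and $a'$ share a label, and a center with a different label lies within $\varepsilon$ of the segment $[m_a,m_{a'}]$, then*
$$\Delta_{a,a'}\ge\rho^2/(4K^4).$$

The noise enters through its largest eigenvalue rather than its trace. Subclasses can therefore be much more visible after collapse than in the input.

**Corollary 5.2.** *Fix $J>C\ge2$. Let $d\to\infty$, and let $\nu\to\infty$ with $\nu=d^{o(1)}$. For each $j\in\{1,\dots,J\}$, draw between $d$ and $d^{O(1)}$ independent samples*
$$x=\frac{(1,\ je_1+\xi)}{2\nu+J+1},\qquad\xi\sim\mathcal N\Big(0,\frac{\nu^2}{d}I_d\Big),$$
*and give them the coarse label $1+(j\bmod C)$. With probability tending to $1$, the inputs have MSDR equal to $1+o(1)$. With the same probability, for all sufficiently large $L$, every minimizer of (SQ) with $\lambda=0$ has last-layer MSDR at least $d^{1-o(1)}$. This bound is uniform in $L$, while $\mathsf{NC}_1(L)\to0$ as $L\to\infty$.*

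## 6 Discussion

In these residual networks, collapse and fine-grained structure occupy different scales of the same optimal solution. Amplifying the label lowers the total norm. Once that amplification is under way, reshaping the other directions costs norm and barely affects the output.

The results have several limits. They concern global minimizers at large depth and width, with one-layer blocks and no normalization. We do not show that gradient descent finds these minimizers. Under cross-entropy we prove collapse onto a ray, but not that the logits become constant on each class. For $C>2$, the class means are asymptotically collinear rather than a simplex, in line with the low-rank bias of depth (Súkeník et al., 2024). It remains open whether a two-term law holds for normalized architectures.

---

## A Proof of Theorem 4.1

Throughout, $L$ exceeds a threshold that depends only on the dataset and $\lambda$. All representations are entrywise nonnegative, and all blocks are positively homogeneous.

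### A.1 Lemmas Used

The first lemma adapts the width reduction of Jacot et al. (2022).

**Lemma A.1.** *For any network of depth $L$ and any finite width, some network of width $m$ has the same training outputs and no larger $R$. This also holds without skip connections.*

*Proof.* Let $H_l$ have columns $h_l(x_i)$. Among nonnegative diagonal matrices $\Pi$ with $H_l^\top\Pi H_l=H_l^\top H_l$ for all $l$, minimize $\sum_{l=0}^L\|\Pi^{1/2}W_l\|_F^2$. This is a linear program with at most $(L+1)n^2$ equations, and $\Pi=I$ is feasible. It therefore has an optimal solution with at most $(L+1)n^2$ nonzero entries.

Equality of the Gram matrices gives orthogonal $O_l$ with $\Pi^{1/2}H_l=O_lH_l$. Take the weights $\Pi^{1/2}W_0$, $\ \Pi^{1/2}W_lO_{l-1}^\top$ and $UO_L^\top$. By induction, they produce the features $\Pi^{1/2}H_l$ and the same outputs. Their norm is no larger. Delete the coordinates with $\Pi_{jj}=0$ and pad with zeros. ∎

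We use this lemma in the following form.

> **Comparison principle.** A network of any width whose training loss is at most that of a minimizer has $R$ at least that of the minimizer.

**Lemma A.2.** *For any nonzero vector $v$ and any $1\le t\le\sqrt L$, some network satisfies $f(x_i)=y_iv$ for all $i$ and*
$$R\le t^2/L+2e^3B\|v\|e^{-t}.$$

*Proof.* Let $u=t/L$ and $N=\lceil1/u\rceil\le L$. Take $W_0=rV/\|V\|_F$, with one extra coordinate that starts at zero. Each of the first $N$ blocks adds $u\,w^\top h_0/\|w\|$ to that coordinate. This amount is positive on the training inputs. Each remaining block multiplies the coordinate by $1+u$. Every block has norm $u$.

The extra coordinate ends at $g\,r\,y_i$, where
$$g=\frac{Nu(1+u)^{L-N}}{\|w\|\|V\|_F}\ge\frac{e^{t-t^2/(2L)-Nu}}{B}\ge\frac{e^{t-3}}B .$$
Read it out with the weights $v/(gr)$, and choose $r^2=\|v\|/g$. ∎

**Lemma A.3.** *Let $p\ge0$ be a unit vector, let $\|W\|_F\le1$, and let $F(h)=h+\sigma(Wh)$. Define*
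$$\gamma_W=p^\top\sigma(Wp),\qquad\beta=\|W(I-pp^\top)\|_F,\qquad\mathcal E(\gamma)=\|W\|_F^2-2\gamma\gamma_W+\gamma^2 .$$

*(a) We have $0\le\gamma_W\le\|W\|_F$ and $\big|\log\|F(p)\|-\gamma_W\big|\le\|W\|_F^2/2$.*

*(b) Each of $\beta$, $|\gamma_W-\gamma|$ and $\|\sigma(Wp)-\gamma p\|$ is at most $\sqrt{\mathcal E(\gamma)}$. Also, $\|W-\gamma pp^\top\|_F^2\le2\mathcal E(\gamma)$.*

*(c) For $h\ge0$,*
$$(1-\|W\|_F^2-\beta)\operatorname{dist}(h,\mathbb Rp)\le\operatorname{dist}(F(h),\mathbb RF(p))\le(1+\beta)\operatorname{dist}(h,\mathbb Rp).$$

*Proof.* Part (a) follows from $(1+\gamma_W)^2\le\|F(p)\|^2\le1+2\gamma_W+\|W\|_F^2$.

Part (b) follows from the identities
$$\mathcal E(\gamma)=\beta^2+\|\sigma(-Wp)\|^2+\|\sigma(Wp)-\gamma p\|^2,\qquad\|W-\gamma pp^\top\|_F^2=\beta^2+\|Wp-\gamma p\|^2 .$$

For (c), write $h=\alpha p+v$ with $v\perp p$. Then $\alpha\ge0$, so $F(h)=\alpha F(p)+v+v'$ with $\|v'\|\le\|Wv\|\le\beta\|v\|$. We have $\|F(p)\|\ge1$ and $|v^\top F(p)|\le\|W\|_F\|v\|$. Hence the distance from $v$ to $\mathbb RF(p)$ lies between $(1-\|W\|_F^2)\|v\|$ and $\|v\|$. ∎

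### A.2 The Scale of the Parameters

Fix a minimizer, and put
$$\omega_l=\|W_l\|_F,\qquad\tau=L\omega,\qquad Q=\sum_{l=1}^L\omega_l^2=\tau^2/L,\qquad D=4+\log(8B^3).$$
By Cauchy–Schwarz, $\sum_{l=1}^L\omega_l\le\tau$.

For (CE), we will use the logits $\big(T(2cy-c^2)\big)_{c=1}^C$ at label $y$. All their margins are at least $T$. They have the form $yv+b$ with $\|v\|\le2TB^2$.

**A first bound.** Apply Lemma A.2 with $t=\log L$. Use $v=1$ for (SQ), and the logits above with $T=2\log L$ for (CE). The resulting loss is at most $CL^{-2}$, and the resulting $R$ is at most $(1+o(1))\log^2L/L$. So the minimizer has
$$R\le2\log^2L/L$$
and training loss $o(1)$.

Under (SQ), this gives $|f(x_i)-y_i|\le\frac14$ for all $i$. Under (CE), it gives $M\to\infty$. There, inputs with different labels have outputs at distance at least $2\sqrt2M$, so at most one class contains an input with $\|f\|<M$. This proves Part 3. In both cases, $M\ge\frac12$ and
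$$\|f(x_i)-f(x_j)\|\ge M\quad\text{whenever }y_i\ne y_j.\tag{1}$$

Scaling $W_0$ and $U$ by reciprocal factors preserves $f$, so $\|U\|_F=\rho$. An amplified input exists, so $M\le\rho^2e^\tau$. Together with $R=2\rho^2+\tau^2/L$, these facts give
$$\tfrac12\log L\le\tau\le2\log L,\qquad\omega\le Q\le2\log^2L/L .\tag{2}$$

**A sharper bound.** Under (CE), the minimizer's loss is at least $e^{-2M}/(2n)$. The logits with $T=4M$ have loss at most $Ce^{-4M}$, which is smaller. Under (SQ), $v=1$ gives zero loss. In both cases $\|v\|\le8MB^2$. Lemma A.2 and the comparison principle yield
$$2\rho^2+\tau^2/L\le t^2/L+2Me^{D-1-t}\qquad(1\le t\le\sqrt L).$$

Taking $t=\tau$ gives
$$M\le\rho^2e^\tau\le e^{D-1}M.\tag{3}$$
Taking $t=\tau+D$ gives $2\rho^2\le(2\tau D+D^2)/L+\rho^2$. Taking $t=\tau-1$ gives $(2\tau-1)/L\le2e^D\rho^2$. Thus
$$\tfrac12e^{-D}\omega\le\rho^2\le3D\omega .\tag{4}$$
Equations (2)–(4) prove the last sentence of Part 2.

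### A.3 Analysis of the Late Blocks

Fix an amplified input $x$, and let $p_l=h_l(x)/\|h_l(x)\|$. Write $\gamma_l$, $\beta_l$ and $\mathcal E_l$ for the quantities of Lemma A.3 with $W=W_l$ and $p=p_{l-1}$. Put
$$t_l(x')=\operatorname{dist}(h_l(x'),\mathbb Rp_l).$$

Let $G_k$ be the map from layer $k$ to the output. It is positively homogeneous and has Lipschitz constant at most
$$\Lambda_k=\rho\exp\Big(\sum_{l>k}\omega_l\Big).$$

By Lemma A.3(a), $M\le\rho^2\exp(\sum_l\gamma_l+Q/2)$. Combining this with (3) gives
$$\tau-D\le\sum_l\gamma_l\le\tau,\qquad\sum_l\mathcal E_l(\omega)=2\omega\Big(\tau-\sum_l\gamma_l\Big)\le2D\omega .\tag{5}$$

Let $s=k\omega$. By Cauchy–Schwarz, $\sum_{l\le k}\sqrt{\mathcal E_l(\omega)}\le\sqrt{2Ds}$. Lemma A.3 now gives
$$t_k(x_i)\le\rho e^{\sqrt{2Ds}},\qquad\Lambda_k\le\rho\exp\Big(\tau-\sum_{l\le k}\gamma_l\Big)\le\rho e^{\tau-s+\sqrt{2Ds}} .$$
Let $\alpha_i=p_k^\top h_k(x_i)\ge0$. Using (3) and $2\sqrt{2Ds}\le s/2+4D$, we obtain
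$$\|f(x_i)-\alpha_iG_k(p_k)\|\le M\eta,\qquad\text{where }\eta=e^{5D-s/2}.\tag{6}$$
So a single coordinate of layer $k$ nearly determines the training outputs.

Let $\bar\gamma_k$ be the mean of $\gamma_l$ over $l>k$, and set
$$s_0=2\log A+10D+3\log(50D).$$
Under (CE), the argument below does not use the defining property of $A$, so we may put $A=1$.

**Lemma A.4 (Replacing the tail).** *If $k\le L/2$ and $s=k\omega\ge s_0$, then*
$$\sum_{l>k}\mathcal E_l(\bar\gamma_k)+\big(\rho^2-\|Up_L\|^2\big)\le2\omega\,e^{-(s-s_0)/3}.$$

*Proof.* Write $\bar\gamma=\bar\gamma_k$, $\ G=G_k(p_k)$ and $\zeta=(A\eta)^{2/3}$. Then
$$\eta\le\zeta=\frac{e^{-(s-s_0)/3}}{50D},\qquad(L-k)\bar\gamma^2\le Q,\qquad\bar\gamma\le2\omega .$$
By Lemma A.3(a),
$$\|G\|\le\|Up_L\|\exp\big((L-k)\bar\gamma+Q/2\big).\tag{7}$$
A block with weight $\bar\gamma p_kp_k^\top$ multiplies $p_k^\top h$ by exactly $1+\bar\gamma$ for every $h\ge0$. Call such a block an *amplifier*. We build a competitor for each objective.

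*Case (CE).* Keep layers $0,\dots,k$ and follow them by $L-k$ amplifiers. Use the bias $(1+2\eta)b$ and the head
$$U'=(1+2\eta)(1+\bar\gamma)^{-(L-k)}\,Gp_k^\top .$$
The new logits are $(1+2\eta)(\alpha_iG+b)$. Every old margin is at least $2M$. By (6), each new margin is therefore at least $(1+2\eta)(1-\eta)\ge1$ times the old one. The loss does not increase.

*Case (SQ).* Since $f(x_i)\ge M$, equation (6) gives $\alpha_iG=(1+\eta_i)f(x_i)$ with $|\eta_i|\le\eta$. Put
$$\chi_i=\frac{1+\eta}{1+\eta_i}\in[1,1+4\eta].$$
We repair the error by first rescaling sample $i$ by $\chi_i$.

Append the rows $\sqrt\zeta\rho V_*$ to $W_0$, at cost $\zeta\rho^2$. By the definition of $A$, some matrix $Z$ maps the new coordinates of $x_i$ to $(\chi_i-1)h_0(x_i)\ge0$ for every $i$, with
$$\|Z\|_F\le4A\eta/\sqrt\zeta=4\zeta .$$
Let $N=\lceil\zeta/\omega\rceil\le L/2$. Begin with $N$ blocks of weight $Z/N$, which read the new coordinates and write to the old ones. They cost $\|Z\|_F^2/N\le16\zeta\omega$ in total. After them, the old coordinates equal $\chi_ih_0(x_i)$.

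Continue on the old coordinates with $W_1,\dots,W_k$, then $L-k-N$ amplifiers, and then the head
$$U'=(1+\eta)^{-1}(1+\bar\gamma)^{-(L-k-N)}\,Gp_k^\top .$$
By homogeneity, the output at $x_i$ is $\chi_i\alpha_iG/(1+\eta)=f(x_i)$. The loss is unchanged.

*Comparing norms.* Use (7), the inequality $\log(1+\bar\gamma)\ge\bar\gamma-\bar\gamma^2/2$, and $N\bar\gamma\le2\zeta+2Q$. In both cases, they give
$$\|U'\|_F\le\|Up_L\|\,e^{2\zeta+3Q}.$$
The comparison principle yields
$$\sum_{l>k}\omega_l^2+\rho^2\le\zeta\rho^2+16\zeta\omega+(L-k)\bar\gamma^2+\|Up_L\|^2e^{4\zeta+6Q}.$$
We have $\sum_{l>k}\mathcal E_l(\bar\gamma)=\sum_{l>k}\omega_l^2-(L-k)\bar\gamma^2$. By (4), the quantity in the lemma is thus at most
$$\rho^2(9\zeta+12Q)+16\zeta\omega\le50D\omega(\zeta+Q).$$
Finally, $s\le\log L$, so (2) gives $50DQ\le L^{-1/3}\le e^{-(s-s_0)/3}$ for large $L$. ∎

Now set
$$k_*=\lfloor L/2\rfloor,\qquad\gamma_*=\bar\gamma_{k_*},\qquad d_l=\sqrt{\mathcal E_l(\gamma_*)},\qquad s_1=2s_0+2 .$$

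**Corollary A.5 (Summability).** *If $k\omega\ge s_1$, then $\sum_{l>k}d_l\le50e^{-(k\omega-s_1)/12}$. Moreover,*
$$\sum_ld_l^2\le6D\omega,\qquad\sum_ld_l\le\Gamma:=\sqrt{6D(s_1+1)}+50,\qquad\sum_l(1+l\omega)d_l=O(1).$$

*Proof.* For $k\le k_*$, Jensen's inequality and Lemma A.3(b) give
$$(L-k_*)(\gamma_*-\bar\gamma_k)^2\le\sum_{l>k_*}(\gamma_l-\bar\gamma_k)^2\le\sum_{l>k}\mathcal E_l(\bar\gamma_k).$$
Since $L-k\le2(L-k_*)$, it follows that
$$\sum_{l>k}d_l^2=\sum_{l>k}\mathcal E_l(\bar\gamma_k)+(L-k)(\gamma_*-\bar\gamma_k)^2\le3\sum_{l>k}\mathcal E_l(\bar\gamma_k).\tag{8}$$
The value $\bar\gamma_0$ minimizes $\sum_l\mathcal E_l(\gamma)$. So (5) and (8) give $\sum_ld_l^2\le6D\omega$.

Suppose $k\omega\ge s_1$. Applying (8) and Lemma A.4 at $\lfloor k/2\rfloor$ gives
$$\sum_{l>k}d_l^2\le6\omega e^{-(k\omega-s_1)/6}.$$
Divide the layers after $k$ into consecutive groups of $\lceil1/\omega\rceil\le2/\omega$ layers, numbered $j=0,1,\dots$. By Cauchy–Schwarz, the sum of $d_l$ over group $j$ is at most $\sqrt{12}\,e^{-(k\omega+j-s_1)/12}$. Summing over $j$ proves the first claim.

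The first $\lceil s_1/\omega\rceil$ layers contribute at most $\sqrt{6D(s_1+1)}$, again by Cauchy–Schwarz. This gives the bound $\Gamma$. The weighted sum is bounded because the weights grow only linearly in $j$. ∎

### A.4 Bounding the Representation Distance

In this subsection, $\asymp$ hides factors $\exp(c(\Gamma+D))$ with $c$ absolute. All these factors are at most $K$ once $c_0$ is large enough.

**Part 2.** We have $\beta_l\le d_l$ and $\omega_l^2+\beta_l\le\frac12$. Lemma A.3(c) gives
$$e^{-2\Gamma-2Q}\,t_0(x')\le t_l(x')\le e^\Gamma\,t_0(x').$$

Next, $\sum_l|\gamma_l-\gamma_*|\le\Gamma$, so (5) implies
$$|L\gamma_*-\tau|\le\Gamma+D.\tag{9}$$
Hence $\big|\sum_{j\le l}\gamma_j-l\omega\big|\le2\Gamma+D$ for all $l$. Since $M\le\rho e^\tau\|h_0(x)\|$, equation (3) gives $e^{-D}\rho\le\|h_0(x)\|\le\rho$. Lemma A.3(a) now yields $\|h_l(x)\|\asymp\rho e^{l\omega}$.

**Part 1.** Write $h_l(x')=\alpha h_l(x)+v$ with $v\perp h_l(x)$. Then $\alpha\ge0$ and $\|v\|=t_l(x')$, so
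$$\|h_l(x')-h_l(x)\|^2=(\alpha-1)^2\|h_l(x)\|^2+t_l(x')^2 .$$
Homogeneity of $G_l$ gives $\|f(x')-\alpha f(x)\|\le\Lambda_lt_l(x')$. By (3), we also have $\Lambda_l\|h_l(x)\|\le\rho^2e^\tau\le e^D\|f(x)\|$. Therefore
$$\left|\,|\alpha-1|\,\|h_l(x)\|-\frac{\|h_l(x)\|}{\|f(x)\|}\,\|f(x')-f(x)\|\,\right|\le e^Dt_l(x').$$
Part 2 and $M\le\|f(x)\|\le e^DM$ now give
$$\|h_l(x')-h_l(x)\|\asymp t_0(x')+\frac{\rho e^{l\omega}}M\|f(x')-f(x)\| .$$
The case $l=0$ of this relation lets us replace $t_0(x')$ by $\|h_0(x')-h_0(x)\|$.

**Part 4.** Keep the vectors $p_l$ of one amplified input. Let $\delta_l$ be the difference between the layer-$l$ representations of any two inputs. Then
$$\delta_l=\delta_{l-1}+S_lW_l\delta_{l-1}$$
for a diagonal matrix $S_l$ with entries in $[0,1]$. Put $a_l=1+l\omega$ and define the norm
$$|v|_l^2=\|v\|^2+a_l^2(p_l^\top v)^2 .$$

Fix $l$. Abbreviate $\delta=\delta_{l-1}$, $\ p=p_{l-1}$, $\ a=a_{l-1}$ and $q=p^\top S_lp$, and note that $\|S_lp\|^2\le q$. Let $\tilde\delta=\delta+\gamma_*(p^\top\delta)S_lp$ and $X=\sqrt q\,|p^\top\delta|$. Expanding, and using $\gamma_*\le2\omega$, gives
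$$|\tilde\delta|_{l-1}^2\ge|\delta|_{l-1}^2+2\gamma_*\big(a^2X^2-X\|\delta\|\big)\ge(1-\omega/a^2)\,|\delta|_{l-1}^2 .$$

By Lemma A.3(b), $\|\delta_l-\tilde\delta\|\le\sqrt2d_l\|\delta\|$ and $\|p_l-p\|\le2d_l$. We also have $\|\delta_l\|\le2\|\delta\|$ and $a_l\ge a$. Hence
$$|\delta_l|_l\ge\big(1-\omega/a^2-6ad_l\big)\,|\delta_{l-1}|_{l-1}.$$

By Corollary A.5, the subtracted terms are uniformly $o(1)$, and their sum over $l$ is bounded in terms of $A$ and $B$. So $|\delta_L|_L\ge c'\|\delta_0\|$ for some $c'>0$ depending only on the dataset. Finally, $|\delta_L|_L\le(2+\tau)\|\delta_L\|$ and $\tau\le2\log L$. ∎

## B Proof of Theorem 4.2

**Part 1.** Let $r_i=f(x_i)-y_i$ and $r=\max_i|r_i|$. We may assume $\lambda>0$ and $r>0$. Every training input is amplified, so each has its own $p_l$, $\gamma_*$ and $d_l$.

Let $I$ be the $\lceil1/\omega\rceil$ layers following layer $\lceil s_2/\omega\rceil$, where $s_2=s_1+12(D+\log500)$. For every training input, Corollary A.5, equation (9) and Theorem 4.1(2) give
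$$\sum_{l\in I}d_l\le\frac{e^{-D}}{10},\qquad|I|\gamma_*=1+o(1),\qquad\max_{l\in I}\|h_{l-1}(x_i)\|=O(\rho).$$
Since $\omega_l\le\gamma_*+\sqrt2d_l$, we also have $\sum_{l\in I}\omega_l^2=O(\omega)$.

We perturb the network by a small parameter $\epsilon>0$. Append the rows $\kappa V_*$ to $W_0$. Let each block $l\in I$ read these new coordinates so that its preactivation at $x_i$ gains the term $-\epsilon r_iW_lh_{l-1}(x_i)$. Here $h_{l-1}$ denotes the unperturbed representation. By the definition of $A$, the added squared norm is
$$\kappa^2+O(\epsilon^2r^2\rho^2\omega/\kappa^2).$$
For the best $\kappa$, this is $O(\epsilon r\omega)$ by (4).

To compute the effect on the outputs, switch on the changes one block at a time, in increasing order of $l$. Let $\epsilon\to0$ with the network fixed.

A coordinate with nonzero unperturbed preactivation keeps its sign, and every other coordinate receives no added term. So switching on block $l$ changes the state leaving it by exactly $-\epsilon r_i\sigma(W_lh_{l-1}(x_i))$. By Lemma A.3(b),
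$$\|\sigma(W_lh_{l-1}(x_i))-\gamma_*h_l(x_i)\|\le(d_l+\gamma_*\omega_l)\,\|h_{l-1}(x_i)\| .$$

The later blocks are still unchanged. Their map $G_l$ is homogeneous, and $\Lambda_l\|h_{l-1}(x_i)\|\le e^DM$. Up to terms of order $\epsilon^2$, the output therefore changes by
$$-\epsilon r_i\big[\gamma_*f(x_i)+\vartheta\,e^DM(d_l+\gamma_*\omega_l)\big]\qquad\text{for some }|\vartheta|\le1 .$$

Since $f(x_i)\ge\frac34$ and $M=\frac12$, the brackets sum over $I$ to at least $\frac12$. To first order in $\epsilon$, the loss falls by at least $\epsilon r^2/n$. Optimality and Lemma A.1 force $r^2/n\le\lambda\cdot O(r\omega)$. Thus $r=O(\omega)$.

**Part 2.** Equations (3) and (4) give $e^\tau\omega=\Theta(1)$. By Part 1 and the two-term law, each class has diameter $O(\rho)$ in every layer.

The last-layer class means have outputs at least $\frac12$ apart, so they are at distance at least $1/(2\rho)$. Hence
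$$\mathsf{NC}_1(L)=O(\rho^4)=O(\log^2L/L^2).$$

Take any training input as the reference. Lemma A.4 at $k=k_*$ gives $\rho^2-|Up_L|^2=o(\rho^2)$. Since $Up_L>0$, the angle between $U^\top$ and $p_L$ tends to $0$. For $c>c'$, the vector $\mu_c(L)-\mu_{c'}(L)$ has output at least $\frac12$, and its component orthogonal to $p_L$ is $O(\rho)$. Its angle with $p_L$ therefore also tends to $0$.

**Part 3.** Equations (1) and (3) give
$$\|h_0(x_i)-h_0(x_j)\|\ge e^{-D}\rho\quad\text{whenever }y_i\ne y_j.\tag{10}$$
Let $z$ lie in the convex hulls of two classes. By (10), one of these classes, say $c$, contains a sample $x_i$ with $\|h_0(z)-h_0(x_i)\|\ge e^{-D}\rho/2$.

Each coordinate of $h_0$ is a monotone function of a linear form. Its value at $z$ thus lies between its smallest and largest values on class $c$. It follows that
$$\sum_{j:\,y_j=c}\|h_0(x_j)-h_0(x_i)\|^2\ge e^{-2D}\rho^2/4 .$$
The two-term law carries this bound to every layer. With the diameter bound from Part 2, we get $\operatorname{tr}\Sigma_W(l)=\Theta(\rho^2)$.

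By (1) and the two-term law, samples with different labels are at distance $\Theta(\rho e^{l\omega})$ in layer $l$. Once $l\omega$ exceeds a constant, this dominates the class diameters. Then $\operatorname{tr}\Sigma_B(l)=\Theta(\rho^2e^{2l\omega})$, which proves the claim. ∎

## C Remaining Proofs

### C.1 Proof of Proposition 4.3

By rescaling, all $L+2$ matrices of a minimizer have the same norm $\rho$. Compare with the network that computes $w^\top\sigma(Vx)$ and passes it along a chain of single neurons. After balancing its layers, this gives $\rho^{L+2}\le B$.

Take $x_i$ as the reference, and define $p_l$, $\beta_l$ and $t_l$ as before. Let $g_l=\|W_lp_{l-1}\|$. Then $g_l^2+\beta_l^2=\rho^2$ and $1\le\rho^2\prod_lg_l$. Hence
$$\sum_l\beta_l^2/\rho^2\le\sum_l\log(\rho^2/g_l^2)\le2\log B .$$

Without the skip connection, the argument of Lemma A.3(c) gives $t_l\le\beta_lt_{l-1}$. By the AM–GM inequality,
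$$\rho\,t_L(x_j)\le B(2\log B/L)^{L/2}.$$

Write $h_L(x_j)=\alpha h_L(x_i)+v$ with $v\perp h_L(x_i)$. The two outputs are equal and at least $1$, so $|\alpha-1|\le\rho\,t_L(x_j)$. Together with $\|h_L(x_i)\|\ge1/\rho$, this proves the bound. ∎

### C.2 Proof of Theorem 5.1

**Part 1.** Replacing $W_0$ by $W_0P$ changes the output at $x_i$ to $f(Px_i)=y_i$. So the network still interpolates. Its norm is strictly smaller unless $W_0=W_0P$.

**Part 2.** Let $\phi=h_0/\rho$. This is a ReLU layer with unit Frobenius norm. So $\phi$ is $1$-Lipschitz, and the mean of $\|\phi(x_i)-\phi(m_a)\|^2$ over subclass $a$ is at most $\varepsilon^2$. The mean squared $\phi$-distance within a subclass is then at most $4\varepsilon^2$. The two-term law gives $\Delta_{a,a}\le4K^2\varepsilon^2\rho^2$.

Each subclass has a sample whose $\phi$-image is within $\varepsilon$ of the image of its center. By (10) and $K\ge e^D$, centers with different labels have images at least $1/K-2\varepsilon$ apart.

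Some point $z$ of the segment $[m_a,m_{a'}]$ therefore satisfies $\|\phi(z)-\phi(m_a)\|\ge1/K-3\varepsilon$. Every coordinate of $\phi$ is monotone along the segment, so
$$\|\phi(m_{a'})-\phi(m_a)\|\ge1/K-3\varepsilon .$$
By Minkowski's inequality, the root mean squared $\phi$-distance between the two subclasses is at least $1/K-5\varepsilon\ge1/(2K)$. The two-term law gives $\Delta_{a,a'}\ge\rho^2/(4K^4)$. ∎

### C.3 Proof of Corollary 5.2

Let $u_i=j+\xi_{i,1}$ for a sample $i$ of subclass $j$. With probability tending to $1$, the following hold.

- Every noise vector satisfies $\|\xi_i\|=(1+o(1))\nu$ and $|\xi_{i,1}|\le\frac14$.
- The numbers $u_i$ differ pairwise by at least $g=n^{-3}d^{-1/2}$.
- Within each subclass, the second-moment matrix of the noise has operator norm at most $9\nu^2/d$.

The first two follow from Gaussian tail and density bounds and a union bound. For the third, an $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

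On this event, the data satisfy the assumptions of Section 3.2. Before normalization, each subclass has variance $(1+o(1))\nu^2$, and the subclass means are $O(1)$ apart. So the input MSDR is $1+o(1)$.

A piecewise linear function of $u$ that is constant on each interval $[j-\frac14,j+\frac14]$ fits the labels with $O(J)$ neurons. Hence we may take $B=O(\nu)$.

The function
$$\frac{\sigma(u-u_i+g)-2\sigma(u-u_i)+\sigma(u-u_i-g)}{g}$$
equals $1$ at sample $i$ and $0$ at every other sample. Hence we may take $A=O(\nu n/g)=d^{O(1)}$. It follows that $K=d^{o(1)}$.

Use the centers $m_j=(1,je_1)/(2\nu+J+1)$ and $\varepsilon=O(d^{-1/2})$. Between any two centers with the same label lies a center with a different label. Theorem 5.1(2) gives
$$\mathrm{MSDR}\ge\frac1{16K^6\varepsilon^2}=d^{1-o(1)}.$$
Finally, Theorem 4.2 gives $\mathsf{NC}_1(L)\to0$. ∎
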